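\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,xcolor}
\usepackage[colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black,urlcolor=blue!45!black]{hyperref}
\setlist{itemsep=3pt,topsep=5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\Nor}{\mathcal N}
\newcommand{\tO}{\widetilde O}
\newcommand{\tTheta}{\widetilde\Theta}
\newcommand{\Sim}{\mathsf{Sim}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Differential Privacy versus Forgetting}
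\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately a differentially private (DP) mechanism can answer counting queries when its future answers must approximately forget its past queries. For $k$ queries on $N$ records from a universe $U$, with forgetting parameter $\rho$, the optimal error is
\[
 \tTheta\Bigl(\min\Bigl\{\sqrt k,\ \sqrt{|U|},\ \sqrt N+N/\sqrt{1+\rho}\Bigr\}\Bigr).
\]
For constant $\rho$, a mechanism that forgets is thus no better than a stateless one: it can answer about $N^2$ queries, rather than exponentially many. The previous lower bound, due to Cohen et al.~(2026), was $\Omega(N^{3/4})$ and placed no limit on the number of queries with nontrivial error.

The same argument settles the collusion question of Dwork et al.~(2012) for their notion of privacy for the analyst. Hiding all other queries from a coalition of $c$ analysts costs error $\tTheta(\min\{N,c^{1/4}N^{3/4}\})$. It also gives the optimal error of private retroactive algorithms for the \textsf{CappedCount} function.
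\end{abstract}

\section{Introduction}

Independent noise lets a DP mechanism answer about $N^2$ counting queries on $N$ records. The Private Multiplicative Weights (PMW) algorithm~\cite{HR10} answers exponentially many, with error $\tO(\sqrt N)$, by learning from the queries it has seen. Dwork, Naor, and Vadhan~\cite{DNV12} proved that some state is necessary for this: a \emph{stateless} mechanism cannot pass the quadratic barrier.

There are two reasons to want the answers not to reflect this state. In machine unlearning~\cite{CY15}, formalized as \emph{retroactivity} by Kaplan et al.~\cite{KKMNS26}, inputs that were withdrawn should leave no trace in later outputs. In the \emph{privacy for the analyst} model~\cite{DNV12}, the queries are themselves confidential. Neither requirement forbids state. Both ask only that the \emph{distribution} of the answers be approximately independent of the history, and this relaxation has real power. One can hide the entire history from any single answer~\cite{KKMNS26}, or from any single analyst~\cite{DNV12}, and still answer exponentially many queries.

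Cohen et al.~\cite{CDK26} recently isolated the requirement that retroactivity imposes on a query-answering mechanism, and called it \emph{prefix forgetting}. They proved that it forces error $\Omega(N^{3/4})$, and deduced a polynomial separation between continual DP with and without retroactivity. Their bound matches the single-analyst mechanism of~\cite{DNV12}. It leaves open whether forgetting merely worsens the exponent of the error, or removes the exponential advantage of state altogether.

We show that it removes the advantage. We also determine how much a mechanism must be allowed to remember in order to regain it, and how large a coalition of analysts it can withstand.

\subsection{The Model}
\label{sec:model}

A dataset is a tuple $X\in U^N$, where $N\ge2$ and $u=|U|\ge2$. A query is a set $Q\subseteq U$, and its true answer $|X\cap Q|$ is the number of rows in $Q$. All errors in this paper are unnormalized, so error $N$ is trivial. A mechanism $M$ maps $X$ and a list $\bQ=(Q_1,\ldots,Q_k)$ to random real answers $M_1,\ldots,M_k$. We write $M_J$ and $\bQ_J$ for restrictions to a set $J$ of positions. The mechanism is \emph{online} if it gives each answer before reading the next query. As in~\cite{CDK26}, all guarantees refer to inputs fixed in advance. Time and memory are unrestricted.

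For random variables $Y,Y'$ we write $Y\approx_{a,b}Y'$ if $\Prb[Y\in E]\le e^a\Prb[Y'\in E]+b$ for all events $E$, and likewise with $Y,Y'$ exchanged.

\begin{definition}[Privacy and error]
A mechanism $M$ is \emph{$(\eps,\delta)$-DP} if $M(X,\bQ)\approx_{\eps,\delta}M(X',\bQ)$ for all $\bQ$ and all $X,X'$ differing in one row. It has \emph{error $\Delta$} if for all $X,\bQ,j$,
\[
 \Prb\bigl[\,\bigl|M_j-|X\cap Q_j|\bigr|\le\Delta\,\bigr]\ge2/3 .
\]
By convention, error bounds are at least $1$.
\end{definition}

\begin{definition}[Prefix forgetting~\cite{CDK26}]
Let $\bQ^{(b)}$ denote $\bQ$ with a dummy query $\bot$ in each of its first $b$ positions. An online mechanism $M$ is \emph{$(\rho,\eta)$-prefix forgetting} if for all $X,\bQ,b$,
\[
 M_{b+1:k}(X,\bQ)\approx_{\rho,\eta}M_{b+1:k}(X,\bQ^{(b)}).
\]
\end{definition}

\begin{definition}[Analyst-privacy against coalitions]
Suppose that the positions are publicly divided among $m$ analysts, with $q$ positions each. A mechanism has \emph{$(\rho,\eta)$ many-to-$c$ analyst-privacy} if
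\[
 M_J(X,\bQ)\approx_{\rho,\eta}M_J(X,\bQ')
\]
for all $X$, whenever $J$ consists of the positions of at most $c$ analysts and $\bQ_J=\bQ'_J$.
\end{definition}

The case $c=1$ is the many-to-one notion of~\cite{DNV12}, restricted to fixed lists. This restriction only strengthens our lower bounds.

Throughout, $\eps>0$ is a constant, on which implicit constants may depend. A tilde hides factors polylogarithmic in $Nku/\delta$, and in Theorem~\ref{intro:analysts} also in $1/\eta$. Our mechanisms are online, treat $\bot$ as the empty set, and meet their error bounds at all positions simultaneously with probability at least $0.9$.

\subsection{Our Results}

Our main result is the full tradeoff between forgetting and accuracy.

\begin{theorem}[The price of forgetting]
\label{intro:main}
Let $\rho\ge0$, $0<\delta\le1/N$, and $0\le\eta\le1/\sqrt N$. The optimal error of an $(\eps,\delta)$-DP and $(\rho,\eta)$-prefix forgetting mechanism for $k$ queries is
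\[
 \boxed{\ \tTheta\left(\min\left\{\sqrt k,\ \sqrt u,\ \sqrt N+\frac N{\sqrt{1+\rho}}\right\}\right).\ }
\]
\end{theorem}

For constant $\rho$, the three terms are attained by stateless mechanisms: add noise to each answer, add noise to the histogram, or always answer zero. Already for $k=u=N^2$ we obtain error $\Omega(N/\log^2N)$, while PMW has error $\tO(\sqrt N)$. For records of $O(\log^4N)$ bits the lower bound becomes $\Omega(\min\{\sqrt k,N\})$, with no logarithmic loss. Beyond the range of the stateless mechanisms, error $\alpha N$ requires $\rho\approx1/\alpha^2$, and we give a new mechanism showing that this suffices.

Dwork et al.~\cite{DNV12} left open whether their guarantee can be extended to colluding analysts (see also~\cite[Section~1.2]{HRU13}). The next theorem answers this for every coalition size.

\begin{theorem}[The price of collusion]
\label{intro:analysts}
Let $1\le c\le m$, $0<\rho\le1$, $0<\delta\le1/N$, and $0<\eta\le\rho/\sqrt N$. The optimal error of an $(\eps,\delta)$-DP mechanism with $(\rho,\eta)$ many-to-$c$ analyst-privacy is
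\[
 \tTheta\Bigl(\min\bigl\{N,\ \sqrt u,\ \sqrt{sq},\ s^{1/4}\sqrt N\bigr\}\Bigr),
 \qquad\text{where}\quad s=\min\{m,\ cN/\rho^2\}.
\]
The lower bound also holds for offline mechanisms.
\end{theorem}

For $\rho=1$ and $m,q,u\ge N^2$ this is $\tTheta(\min\{N,c^{1/4}N^{3/4}\})$. Coalitions of up to about $N$ analysts can therefore be tolerated, and larger ones cannot. The case $c=1$ recovers the bounds of~\cite{DNV12,CDK26}.

Finally, we return to retroactivity, in the model of~\cite{CDK26}. A stream has $T$ steps. Each step inserts a record, deletes a named earlier insertion if it is still present, or does nothing. Let $D_t$ be the multiset of time-stamped records present after step $t$. An algorithm, which outputs a number at each step, is \emph{continually $(\eps,\delta)$-DP} if turning one step into a no-op preserves its transcript up to $\approx_{\eps,\delta}$. It is \emph{$(\rho,\eta)$-retroactive} if, whenever two streams have the same $D_t$ for all $t\ge b$, its outputs from time $b$ on agree up to $\approx_{\rho,\eta}$. Error is defined as above, with times in place of positions. In the \textsf{CappedCount} problem, records are points of $[d]$ or subsets of $[d]$, and the target is
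\[
 F(D_t)=\max_{Q\subseteq[d]}\frac{\min\{c_Q(t),|S_t\cap Q|\}}{\sqrt{1+|S_t|}},
\]
where $S_t$ is the multiset of points in $D_t$ and $c_Q(t)$ is the multiplicity of $Q$. For $d=\lfloor T^{1/3}\rfloor$, Cohen et al.\ achieve error $O(\log^5T)$ under continual DP, and prove a lower bound of $\Omega(T^{1/18})$ when retroactivity is added. Their algorithm handles every $d={\rm poly}(T)$, by running it with a larger horizon.

\begin{theorem}[\textsf{CappedCount}]
\label{intro:capped}
Up to factors polylogarithmic in $T$, the optimal error of a continually $(1,1/T)$-DP and $(1,1/T)$-retroactive algorithm for \textsf{CappedCount} is $\min\{d^{1/4},T^{1/6}\}$. This is $T^{1/12}$ for $d=T^{1/3}$, and $T^{1/6}$ for $d\ge T^{2/3}$.
\end{theorem}

\subsection{Technical overview}

\paragraph{Positive result.}
Suppose that all answers of a mechanism can be computed from the corresponding queries and one string of $\rho$ bits. If it occasionally uses a uniformly random string instead, then it forgets with parameter about $\rho$. We therefore compress the entire execution of PMW into $\tO(1/\alpha^2)$ bits. Compressing each of its $\tO(1/\alpha^2)$ hypotheses separately would cost $\tO(1/\alpha^4)$. Instead we follow the maximum-entropy hypothesis, whose squared increments have a small sum on every dyadic time scale, and compress the increments.

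\paragraph{Negative result.}
Let $\rho$ be constant and $k=u=N^2$. Each query is the set of elements whose Gaussian score is positive. The average score of the dataset, viewed as a function of the position $j$, is a sum of independent signals
\[
 W_1+W_2+\cdots+W_L+W_{L+1},\qquad L\approx\log N .
\]
For $l\le L$, the signal $W_l$ is a random pattern with period about $2^l$ and amplitude about $2^{-l/2}$. The last signal is the sampling noise of the rows. It has amplitude $N^{-1/2}$ and never repeats. Let $b_l$ be the regression coefficient of the mechanism's \emph{error} on $W_l$. Each assumption gives one fact.
\begin{itemize}
 \item \emph{Accuracy} gives $|b_1|=O(\Delta)$, because $W_1$ has constant amplitude.
 \item \emph{Forgetting} gives $|b_{l+1}-b_l|=\tO(\Delta)$. Within one period of $W_l$, both $W_l$ and $W_{l+1}$ are white noise, and the queries reveal only their sum. A mechanism that sees just this period has exactly the same coefficient on both. To treat them differently it must notice that one of them repeats.
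 \item \emph{Privacy} gives $b_{L+1}\le-\Omega(N)$, unless $\Delta=\Omega(N)$. Private answers cannot follow the sampling noise for so long, so the error has to contain it.
\end{itemize}
Together they give $\Delta=\widetilde\Omega(N)$. The universe can be small because a pattern of period $2^l$ and amplitude $2^{-l/2}$ carries only $O(1)$ information about whether an element is a row, however often it is repeated.

The argument builds on~\cite{CDK26}. From there we take the idea of applying forgetting to a statistic that is centered given the current block, and the way privacy is used, by averaging over the candidates for one row. Their attack has a single block length, and $N^{3/4}$ is the limit of what one length can give when blocks have about $\sqrt N$ queries. Our new ingredient is the chain of periodic signals, along which the losses at different lengths only add up.

\subsection{Additional Related Works}

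Hsu, Roth, and Ullman~\cite{HRU13} handle arbitrary coalitions by protecting less: a single query, or a single analyst. Theorem~\ref{intro:analysts} shows that some such weakening is necessary. Our correlation argument belongs to the fingerprinting method~\cite{BUV14,DSSUV15}; see~\cite{KLSU19} for a Gaussian version and~\cite{LT24} for exponential tilts over small universes. Those bounds apply to all DP mechanisms, and so cannot exceed the error of PMW. Ullman~\cite{Ull13} proved a quadratic barrier for \emph{efficient} mechanisms under cryptographic assumptions. The $\sqrt N$ term in Theorem~\ref{intro:main} goes back to Dinur and Nissim~\cite{DN03}. Our positive result combines maximum-entropy updates, as in totally corrective boosting~\cite{WLR06}, with sparsification by sampling~\cite{Pis81,BLR08} and the binary-tree decomposition~\cite{DNPR10,CSS11}. The upper bound in Theorem~\ref{intro:analysts} is the two-level construction of~\cite{DNV12} together with composition.

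\section{A Positive Result for Approximate Forgetting}
\label{sec:positive}

This section proves the upper bound in Theorem~\ref{intro:main}. The upper bounds in Theorems~\ref{intro:analysts} and~\ref{intro:capped} use known techniques and appear in Appendix~\ref{app:upper}. The main step here is a general transformation.

\begin{theorem}[Forgetting by compression]
\label{thm:compress}
Let $0<\alpha\le1$ and $0<\beta<1/3$. Let $M$ be an online mechanism whose answers are all within $\alpha N$ of the truth with probability at least $1-\beta$. There is an online postprocessing $M'$ of $M$ such that:
\begin{enumerate}
 \item All answers of $M'$ are within $3\alpha N$ of the truth with probability at least $1-3\beta$.
 \item For all $X$, all $J\subseteq[k]$, and all lists with $\bQ_J=\bQ'_J$, we have $M'_J(X,\bQ)\approx_{\rho,0}M'_J(X,\bQ')$, where $\rho=O(\alpha^{-2}\log^6(ku/\beta))$.
\end{enumerate}
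\end{theorem}

Let $\ell=\lfloor\log_2k\rfloor+1$. For $j\in[k]$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared. Let $\mathcal C(j)$ consist of the nonzero terms of $j,j^-,(j^-)^-,\ldots$, so that $|\mathcal C(j)|\le\ell$. For $v\in\R^U$ write $v(Q)=\sum_{x\in Q}v(x)$.

\begin{lemma}
\label{lem:variation}
Let $P_0$ be the set of distributions on $U$, and let $P_0\supseteq P_1\supseteq\cdots\supseteq P_k$ be nonempty closed convex sets. If $h_j$ maximizes entropy over $P_j$, then $\sum_{j=1}^k\|h_j-h_{j^-}\|_1^2\le2\ell\ln u$.
\end{lemma}

\begin{proof}
The distribution $h_0$ is uniform, so $h_j$ minimizes $\KL(\cdot\,\|\,h_0)$ over $P_j$. The numbers $\Phi_j=\KL(h_j\|h_0)$ are nondecreasing and lie in $[0,\ln u]$. For $i<j$ we have $h_j\in P_i$, and the Pythagorean inequality for projections onto convex sets~\cite{Csi75} gives $\KL(h_j\|h_i)\le\Phi_j-\Phi_i$. By Pinsker's inequality, $\|h_j-h_i\|_1^2\le2(\Phi_j-\Phi_i)$. The intervals $(j^-,j]$ have at most $\ell$ different lengths, and those of equal length are disjoint. Each length therefore contributes at most $2\ln u$.
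\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Put $\gamma=\alpha/\ell$, $r=\lceil2\ln(2k\ell/\beta)\rceil$, and $K=\lceil8r\ell\gamma^{-2}\ln u\rceil$. A \emph{sketch} is a list of at most $K$ pairs $(j,z)$, where $j\in[k]$ and $z\in\R^U$ is zero or a signed standard basis vector. A sketch defines vectors $\widehat v_1,\ldots,\widehat v_k$. If it has $n_j>0$ pairs with first entry $j$, then $\widehat v_j$ is $\gamma\sqrt{n_j/r}$ times the average of their second entries. Otherwise $\widehat v_j=0$. The sketch answers position $j$ with
\begin{equation}
 N\Bigl(h_0(Q_j)+\sum_{i\in\mathcal C(j)}\widehat v_i(Q_j)\Bigr),
 \label{eq:sketch}
\end{equation}
where $h_0$ is uniform. With probability $\beta$, the mechanism $M'$ draws a uniformly random sketch at the start and uses it for all answers. Otherwise it starts with the empty sketch, and does the following for $j=1,\ldots,k$.
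\begin{enumerate}
 \item Obtain the answer $M_j$ to $Q_j$. Let $P_j=\{h\in P_{j-1}:|h(Q_j)-M_j/N|\le\alpha\}$. If this set is empty, let $P_j=P_{j-1}$ instead.
 \item Let $h_j$ maximize entropy over $P_j$, and let $v_j=h_j-h_{j^-}$.
 \item If $\|v_j\|_1>\gamma$, put $t_j=\lceil\|v_j\|_1/\gamma\rceil$ and append $rt_j^2$ independent pairs $(j,z)$. Here $z=\sgn(v_j(x))\one_x$ with probability $|v_j(x)|/(\gamma t_j)$ for each $x\in U$, and $z=0$ with the remaining probability.
 \item Release~\eqref{eq:sketch}.
\end{enumerate}
In Step~3 we have $t_j\le2\|v_j\|_1/\gamma$. By Lemma~\ref{lem:variation}, the list never exceeds length $K$.

\paragraph{Forgetting.}
Pairs appended after time $j$ do not affect~\eqref{eq:sketch}. Hence, in every execution, the answers on $J$ are a fixed function of $\bQ_J$ and the final sketch. The number of sketches is $\Sigma\le(k(2u+1)+1)^K$. Fix $\bQ_J$ and an event about the answers on $J$. If no sketch realizes the event, its probability is zero for every list extending $\bQ_J$. Otherwise its probability lies in $[\beta/\Sigma,1]$ for every such list. We may thus take $\rho=\ln(\Sigma/\beta)$, which has the stated order.

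\paragraph{Utility.}
Condition on an accurate transcript of $M$. This fixes all $h_j$ and $v_j$. Every $P_j$ contains the empirical distribution of $X$, so no constraint is skipped and $|h_j(Q_j)-|X\cap Q_j|/N|\le2\alpha$. Moreover, $h_j=h_0+\sum_{i\in\mathcal C(j)}v_i$.

Fix $j$ and $i\in\mathcal C(j)$. If $\|v_i\|_1\le\gamma$, then $\widehat v_i=0$ and $|\widehat v_i(Q_j)-v_i(Q_j)|\le\gamma$. Otherwise $\widehat v_i(Q_j)$ is the average of $rt_i^2$ independent variables in $[-\gamma t_i,\gamma t_i]$ with mean $v_i(Q_j)$. By Hoeffding's inequality the same bound holds except with probability $2e^{-r/2}\le\beta/(k\ell)$. When all these bounds hold, every answer has error at most $(2\alpha+\ell\gamma)N=3\alpha N$. The random sketch, an inaccurate transcript, and a sampling failure each have probability at most $\beta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{intro:main}]
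Independent Gaussian noise on the answers gives error $\tO(\sqrt k)$. Laplace noise added once to the histogram gives error $\tO(\sqrt u)$. Both mechanisms are $(0,0)$-prefix forgetting. For the last term, take $\alpha=\tO(N^{-1/2}+(1+\rho)^{-1/2})$ with a sufficiently large polylogarithmic factor. If $\alpha>1$, answer zero. Otherwise $\rho\ge1$, and we apply Theorem~\ref{thm:compress} with $\beta=1/30$ to PMW, whose simultaneous error is $\tO(\sqrt N)$ (see Lemma~\ref{lem:filter}). Postprocessing preserves DP.
\end{proof}

\section{A Negative Result for DP and Forgetting}
\label{sec:negative}

We now turn to the lower bounds. For prefix forgetting, the precise statement is as follows.

\begin{theorem}[DP with prefix forgetting]
\label{thm:prefix}
Let $M$ be $(\eps,1/N)$-DP and $(\rho,1/\sqrt N)$-prefix forgetting, with error $\Delta$. Then
\[
 \Delta=\Omega\left(\min\left\{\sqrt k,\ \sqrt u,\ \sqrt N+\frac{N}{\sqrt{1+\rho}\,\log^2N}\right\}\right).
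\]
Moreover, there is a constant $C$ such that if $\log u\ge C\log^4N$ and $\rho=O(1)$, then $\Delta=\Omega(\min\{\sqrt k,N\})$.
\end{theorem}

All our lower bounds follow from one inequality, which needs only the following weak form of forgetting.

\begin{definition}[Forgetting at a given length]
A \emph{block of length $p$} is an interval $I=\{ap+1,\ldots,(a+1)p\}\subseteq[k]$ with $a$ an integer. A mechanism $M$ \emph{$(\rho,\eta)$-forgets at length $p$} if for every such block there is a randomized map $\Sim_I$ satisfying $M_I(X,\bQ)\approx_{\rho,\eta}\Sim_I(X,\bQ_I)$ for all $X,\bQ$.
\end{definition}

A prefix-forgetting mechanism forgets at every length. Indeed, $\Sim_I$ runs it on dummies followed by $\bQ_I$, and later queries are irrelevant because the mechanism is online.

\begin{theorem}[Multiscale lower bound]
\label{thm:core}
Let $M$ be a possibly offline $(\eps,\delta)$-DP mechanism for $k$ queries with error $\Delta$. Let $n,p,L$ be positive integers with $n\le\min\{N,u/2\}$ and $w:=2^{L-1}p\le k$. Let $0<B\le p/4$, and put
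\[
 \Gamma=\frac1{\sqrt k}+\frac{e^{2B}}{\sqrt u}+\delta .
\]
The following hold, with implicit constants depending only on $\eps$.
\begin{enumerate}[label=(\alph*)]
 \item $1/\Delta=O(\Gamma+1/\sqrt n)$.
 \item If $M$ $(\rho,\eta)$-forgets at the lengths $p,2p,4p,\ldots,w$, and $\lambda=\min\{\rho,\sqrt\rho\}+\eta\sqrt w$, then
 \[
  \frac1\Delta=O\left(\Gamma+\frac{\sqrt p+\lambda L^2}{n\sqrt B}+\frac{\lambda}{\sqrt{nw}}\right).
 \]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:core}. Here we derive its three consequences.

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
Take $p=1$, $B=1/4$, and $n=\min\{N,\lfloor u/2\rfloor\}$. Part~(a) with $L=1$ gives
\begin{equation}
 \Delta=\Omega\bigl(\min\{\sqrt k,\sqrt u,\sqrt N\}\bigr).
 \label{eq:dponly}
\end{equation}
If $\min\{k,u\}<2N$, this is already the first claim. Otherwise $n=N$, and we choose $L=O(\log N)$ so that $N/2<w\le N$. Then $\lambda\le\sqrt\rho+1$, and part~(b) gives
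\[
 \frac1\Delta=O\left(\frac1{\sqrt k}+\frac1{\sqrt u}+\frac{\sqrt{1+\rho}\,\log^2N}{N}\right).
\]
Together with~\eqref{eq:dponly}, this proves the first claim.

For the second claim, take $n=\min\{N,\lfloor\sqrt k\rfloor\}$, $B=\lceil\log_2(2n)\rceil^4$, and $p=4B$. We must show that $\Delta=\Omega(n)$. If $p>n$, then $n$ is bounded by an absolute constant and $\Delta\ge1$ suffices. Otherwise choose $L$ with $n/2<w\le n$, so that $L^2\le\sqrt B$ and $\lambda=O(1)$. For a large enough $C$ we have $u\ge2n$ and $e^{2B}/\sqrt u\le1/n$. Every term in part~(b) is now $O(1/n)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{intro:analysts}]
We show that
\begin{equation}
 \Delta=\Omega\Bigl(\min\bigl\{N/\log^2N,\ \sqrt u,\ \sqrt{sq},\ s^{1/4}\sqrt N\bigr\}\Bigr).
 \label{eq:analyst-goal}
\end{equation}
Let $n=\min\{N,\lfloor u/2\rfloor\}$, and let $p\le\min\{q,n\}$ be a positive integer. Keep $p$ positions of each analyst, and fill the others with empty queries. Numbering the kept positions analyst by analyst gives a mechanism for $mp$ queries.

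Let $2^{L-1}$ be the largest power of two not exceeding $\min\{c,n/p\}$. Then $\frac12\min\{cp,n\}\le w\le\min\{cp,n\}$. A block of any of the lengths $p,2p,\ldots,w$ consists of all the kept positions of at most $c$ analysts. The mechanism therefore forgets at these lengths, with $\Sim_I$ setting all queries outside $I$ to the empty set. Since $\lambda\le2\rho\le2$, part~(b) with $B=1/4$ gives
\[
 \frac1\Delta=O\left(\frac1{\sqrt u}+\frac{\sqrt p+\log^2(2n)}{n}+\frac1{\sqrt{mp}}+\frac{\rho}{\sqrt{ncp}}\right).
\]
If $u\ge2N$, then $n=N$ and the last two terms are $O(1/\sqrt{sp})$. Take $p=\min\{q,\lceil N/\sqrt s\rceil\}$, which is at most $N$ because $s\ge1$. Then
\[
 \frac{\sqrt p}{N}\le\frac1N+\frac1{s^{1/4}\sqrt N},\qquad
 \frac1{\sqrt{sp}}\le\frac1{\sqrt{sq}}+\frac1{s^{1/4}\sqrt N},
\]
and~\eqref{eq:analyst-goal} follows. If $u<2N$, then $n\ge u/3$. Taking $p=\min\{q,n\}$ gives $1/\Delta=O(1/\sqrt u+1/\sqrt{mq})$, which implies~\eqref{eq:analyst-goal} because $m\ge s$.
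\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{intro:capped}]
We use the reduction of~\cite[Section~3]{CDK26}. Let $\mathcal A$ be an algorithm as in the theorem, with error $\Delta$. Put $N=\lfloor\min\{\sqrt d,T^{1/3}\}\rfloor$. Since $\Delta\ge1$, we may assume that $N$ is large. Let $U=[d]$ and $k=\lfloor(T-N)/(2N)\rfloor=\Omega(N^2)$. Define a mechanism as follows.
\begin{enumerate}
 \item Feed the rows of $X\in U^N$ to $\mathcal A$ as points.
 \item On a query $Q$, insert $N$ copies of $Q$, answer with $\sqrt{N+1}$ times the current output of $\mathcal A$, and delete the copies. On $\bot$, feed $2N$ no-ops and answer zero.
\end{enumerate}

\paragraph{Privacy and forgetting.}
Replacing a row amounts to two neighboring changes of the stream. The mechanism is thus $(2,(1+e)/T)$-DP, and hence $(2,1/N)$-DP. Replacing a prefix of the queries by dummies changes no database after that prefix, so the mechanism is $(1,1/T)$-prefix forgetting.

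\paragraph{Utility.}
When $Q$ is answered, $F=|X\cap Q|/\sqrt{N+1}$. The mechanism therefore has error $\Delta\sqrt{N+1}$. By Theorem~\ref{thm:prefix} this is $\Omega(N/\log^2N)$, so $\Delta=\Omega(\min\{d^{1/4},T^{1/6}\}/\log^2T)$.
\end{proof}

\paragraph*{AI Disclosure.}
The results and text of this paper were produced by an AI system, Claude (Anthropic).

\clearpage
\appendix
\section{Details of the remaining upper bounds}
\label{app:upper}

Following~\cite{DNV12}, we use PMW as a filter whose input is a sequence of approximate answers.

\begin{lemma}[after~\cite{HR10,DNV12}]
\label{lem:filter}
Let $\kappa\ge1$, $0<\eps'\le1$, and $0<\delta',\beta<1$. There is an online algorithm that knows $N$ and $U$, reads $q$ pairs $(Q_j,a_j)$, and satisfies the following.
\begin{enumerate}
 \item For fixed queries and $\|a-a'\|_\infty\le2\kappa$, its transcripts on $a$ and $a'$ agree up to $\approx_{\eps',\delta'}$.
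 \item If $X\in U^N$ and $|a_j-|X\cap Q_j||\le\kappa$ for all $j$, then with probability at least $1-\beta$ its outputs are all within $\tO(\min\{\kappa\sqrt q/\eps',\sqrt{N\kappa/\eps'}\})$ of the true answers on $X$.
\end{enumerate}
Here the tilde hides factors polylogarithmic in $Nqu/(\delta'\beta)$.
\end{lemma}

\begin{proof}
Gaussian noise gives the first error bound. For the second we use the numeric sparse vector algorithm~\cite[Section~3.6]{DR14}, in its two-sided form. It has a threshold $\theta$ and a budget $R$, and receives up to $q$ adaptively chosen statistics $f$ of sensitivity $2\kappa$. For each it either passes or reports an estimate $\widehat f$, and it stops after $R$ reports. It is $(\eps',\delta')$-DP. With probability at least $1-\beta$, every pass has $|f|\le\theta+E$, and every report has $|f|\ge\theta-E$ and $|\widehat f-f|\le E$, where $E=\tO(\kappa\sqrt R/\eps')$.

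Let $\alpha=\tO(\sqrt{\kappa/(\eps'N)})$, $\theta=4\alpha N$, and $R=\lceil\alpha^{-2}\ln u\rceil+1$. If $\alpha>1$, answer zero. Otherwise a large enough polylogarithmic factor in $\alpha$ ensures $E,\kappa\le\alpha N$. Maintain a distribution $h$ on $U$, initially uniform, and submit $f=a_j-Nh(Q_j)$. On a pass, output $Nh(Q_j)$. On a report, output $Nh(Q_j)+\widehat f$, multiply $h$ on $Q_j$ by $e^{\alpha\sgn\widehat f}$, and normalize. After the budget is spent, output zero.

The first property is inherited from the sparse vector algorithm. For the second, let $\bar X$ be the empirical distribution of $X$. On the good event, each report has $\sgn(\widehat f)(\bar X(Q_j)-h(Q_j))\ge2\alpha$. By Hoeffding's lemma, it lowers $\KL(\bar X\|h)$ by at least $2\alpha^2-\alpha^2/8\ge\alpha^2$. This divergence starts at no more than $\ln u$, so the budget is never spent. Every output then has error at most $6\alpha N$.
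\end{proof}

Ordinary PMW is the case in which $a_j$ is the true answer and $\kappa=1$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{intro:analysts}]
Answering zero and using a noisy histogram give the terms $N$ and $\sqrt u$. For the other terms, give each analyst an independent copy of the algorithm of Lemma~\ref{lem:filter}, with $\beta=1/(20m)$.

If $s=m$, feed the copies the true answers, with $\kappa=1$, $\eps'=\tTheta(1/\sqrt m)$, and $\delta'=\delta/(2m)$. Advanced composition~\cite[Theorem~3.20]{DR14} gives $(\eps,\delta)$-DP, and no analyst's answers depend on another's queries.

If $s=cN/\rho^2$, feed the copies the answers of one $(\eps,\delta)$-DP instance of PMW with failure probability $\eta/20$. Let $\kappa=\tO(\sqrt N)$ be its error, and set $\eps'=\rho/\sqrt{8c\ln(4/\eta)}$ and $\delta'=\eta/(4c)$. Data privacy follows by postprocessing. Now take two lists that agree on a coalition's positions, and run the shared PMW independently on each. With probability at least $1-\eta/10$ both runs are accurate, and then they differ by at most $2\kappa$ on these positions. Given two such runs, advanced composition shows that the coalition's views agree up to $\approx_{\rho,\eta/2}$. Averaging gives $(\rho,\eta)$ analyst-privacy.

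In both cases $\kappa/\eps'=\tO(\sqrt s)$, so the error is $\tO(\min\{\sqrt{sq},s^{1/4}\sqrt N\})$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{intro:capped}]
Here tildes hide factors polylogarithmic in $T$. Write $F=G/\sqrt{1+|S|}$, where $G=\max_Q\min\{c_Q,|S\cap Q|\}\le|S|$. The databases of two neighboring streams differ in one record during an interval of time, and are otherwise equal.

\paragraph{Error $\tO(d^{1/4})$.}
Track the multiplicity of each of the $d+2^d$ possible records by an independent binary-tree counter~\cite{DNPR10,CSS11} with Gaussian noise. A neighboring change alters two increments of one counter, so noise of standard deviation $\tO(1)$ suffices for privacy. Each counter equals the current multiplicity plus noise independent of the stream. Hence any function of the current counters is exactly retroactive, as observed in~\cite{KKMNS26}.

With probability at least $0.9$, the following estimates are within $E=\tO(\sqrt d)$ at all times: all $2^d$ query counters, the sum $\widehat n$ of all point counters, and the sum of the point counters over each of the at most $T$ queries that occur in the stream. Compute $\widehat G$ from the counters, replacing a negative value by zero. A query that never occurs contributes at most $E$ to the maximum, so $|\widehat G-G|\le E$. If $\widehat n\le3E$, output zero; then $F\le\sqrt{|S|}\le2\sqrt E$. Otherwise output $\widehat G/\sqrt{1+\widehat n}$. In this case $|S|\ge2E$, and the error is $O(E/\sqrt{|S|})=O(\sqrt E)$.

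\paragraph{Error $\tO(T^{1/6})$.}
Let $\tau=\lceil T^{1/3}\rceil$ and $F'=G/\sqrt{1+\max\{|S|,\tau\}}$. Then $|F-F'|\le\sqrt\tau$, and one record changes $F'$ by at most $2/\sqrt\tau$. At times $0,\tau,2\tau,\ldots$, compute $F'$ plus fresh Gaussian noise of standard deviation $\Theta(\sqrt{\tau\log T})$, and repeat this value until the next computation. The error is $\tO(\sqrt\tau)$. The vector of means has $\ell_2$-sensitivity at most $(2/\sqrt\tau)\sqrt{T/\tau}\le2\sqrt\tau$, which gives privacy. If two streams have equal databases from time $b$ on, then among the values released from then on, only the one in use at time $b$ can have different means. These means differ by at most $2\tau\cdot2/\sqrt\tau=4\sqrt\tau$, so the same noise gives $(1,1/T)$-retroactivity.
\end{proof}

\section{Proof of the multiscale lower bound}
\label{app:core}

This appendix proves Theorem~\ref{thm:core}. We may assume that $N=n$: pad an $n$-row dataset with copies of a fixed element, and subtract their known contribution from each answer. We may also assume that $w$ divides $k$: fill the last $k\bmod w$ positions with empty queries and ignore their answers, which decreases $k$ by a factor of at most two. Both changes preserve privacy, error, and forgetting.

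\paragraph{Roadmap.}
Section~\ref{sec:hard} constructs the input and defines the coefficients $b_1,\ldots,b_{L+1}$. Section~\ref{sec:transfer} uses forgetting to show that consecutive coefficients are close. Section~\ref{sec:privacy} uses privacy to show that the last one is very negative. Section~\ref{sec:finish} adds up the bounds.

\subsection{The hard input distribution}
\label{sec:hard}

For $l\in[L]$ let $p_l=2^{l-1}p$. Define weights $\omega_1=1/2$ and $\omega_l=1/(2L)$ for $l\ge2$, so that $\sum_l\omega_l\le1$. Sample the following, independently of each other and of the mechanism's coins.
\begin{enumerate}
 \item A uniformly random tuple $X=(x_1,\ldots,x_n)$ of distinct elements of $U$.
 \item For each $l\in[L]$, a vector $Z_l\in\R^{p_l}$ with independent $\Nor(0,B\omega_l^2/p_l)$ entries.
 \item For each $l\in[L]$ and $x\in U$, a vector $h_l(x)\in\R^{p_l}$ with independent $\Nor(0,\omega_l)$ entries.
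 \item For each $x\in U$, a vector $\xi(x)\in\R^k$ with independent $\Nor(0,1)$ entries.
\end{enumerate}
Put $H_l(x)=h_l(x)+\one\{x\in X\}Z_l$. For $j\in[k]$, let $H_{l,j}(x)$ be the entry of $H_l(x)$ whose index is congruent to $j$ modulo $p_l$. The scores and queries are
\[
 g_j(x)=\xi_j(x)+\sum_{l=1}^LH_{l,j}(x),\qquad Q_j=\{x\in U:g_j(x)>0\}.
\]
The signals $W_1,\ldots,W_{L+1}\in\R^k$ are the averages over the rows:
\[
 W_{l,j}=\frac1n\sum_{i=1}^nH_{l,j}(x_i)\quad(l\le L),\qquad
 W_{L+1,j}=\frac1n\sum_{i=1}^n\xi_j(x_i).
\]
Given $X$, the scores and signals are jointly Gaussian and centered, and different signals are independent. Each entry of $W_l$ has variance
\begin{equation}
 \sigma_l^2=\frac{B\omega_l^2}{p_l}+\frac{\omega_l}{n}\quad(l\le L),\qquad
 \sigma_{L+1}^2=\frac1n.
 \label{eq:sigma}
\end{equation}

Let $Y=M(X,\bQ)$. Let $A=2\Delta$, and let $\phi$ clip a real number to $[-A,A]$. Define the clipped errors and their regression coefficients by
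\[
 R_j=\phi\bigl(Y_j-|X\cap Q_j|\bigr),\qquad
 b_l=\frac{\E\langle W_l,R\rangle}{k\sigma_l^2}\quad(l\in[L+1]).
\]
All the coefficients refer to this one execution. Since $|R_j|\le A$ and $\E|W_{l,j}|\le\sigma_l$,
\begin{equation}
 |b_l|\le A/\sigma_l .
 \label{eq:trivial}
\end{equation}

\subsection{Forgetting ties consecutive scales together}
\label{sec:transfer}

Fix $l\in[L]$, and put
\[
 V=\frac{W_{l+1}}{\sigma_{l+1}^2}-\frac{W_l}{\sigma_l^2},\qquad
 \nu_l^2=\frac1{\sigma_l^2}+\frac1{\sigma_{l+1}^2}.
\]
Then $b_{l+1}-b_l=\E\langle V,R\rangle/k$. The point of the construction is that $V$ cannot be observed from within one period.

\begin{lemma}[Local independence]
\label{lem:independent}
For every block $I$ of length $p_l$, the vector $V_I$ has independent $\Nor(0,\nu_l^2)$ entries and is independent of $(X,\bQ_I)$.
\end{lemma}

\begin{proof}
Condition on $X$. Distinct positions of $I$ are distinct modulo $p_l$, and also modulo $p_{l+1}$ when $l<L$. The entries of $W_l$ and $W_{l+1}$ on $I$ are therefore all independent. This gives the stated law of $V_I$, for every $X$.

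Next, let $j,j'\in I$ and $x\in U$. For $t\in\{l,l+1\}$ with $t\le L$,
\[
 \Cov\bigl(W_{t,j},g_{j'}(x)\bigr)=\Cov\bigl(W_{t,j},H_{t,j'}(x)\bigr)
 =\one\{j=j',\,x\in X\}\Bigl(\frac{B\omega_t^2}{p_t}+\frac{\omega_t}{n}\Bigr).
\]
For $t=L+1$ the covariance is $\one\{j=j',\,x\in X\}/n$. By~\eqref{eq:sigma}, in both cases it equals $\one\{j=j',\,x\in X\}\,\sigma_t^2$. The contributions of the two terms of $V_j$ thus cancel, and $\Cov(V_j,g_{j'}(x))=0$. Jointly Gaussian vectors that are uncorrelated are independent. Hence, given $X$, the vector $V_I$ is independent of all scores at the positions of $I$, and these scores determine $\bQ_I$.
\end{proof}

\begin{lemma}[One step between scales]
\label{lem:step}
If $M$ $(\rho,\eta)$-forgets at length $p_l$, then $|b_{l+1}-b_l|\le3\lambda A\nu_l/\sqrt{p_l}$.
\end{lemma}

\begin{proof}
Fix a block $I$ of length $p_l$. Let $Y'=\Sim_I(X,\bQ_I)$, run with fresh coins, and let $R'_j=\phi(Y'_j-|X\cap Q_j|)$ for $j\in I$. Put
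\[
 \psi=\langle V_I,R_I\rangle,\qquad\psi'=\langle V_I,R'\rangle,\qquad\zeta=A\nu_l\sqrt{p_l}.
\]
By Lemma~\ref{lem:independent}, $R'$ is independent of $V_I$. Given $R'$, the variable $\psi'$ is therefore a centered Gaussian with standard deviation at most $\zeta$. Writing $(z)_+=\max\{z,0\}$, we obtain
\[
 \mu:=\E(\psi')_+=\E(-\psi')_+\le\zeta,\qquad
 \Prb[\pm\psi'>t]\le e^{-t^2/(2\zeta^2)}\quad(t\ge0).
\]

Now fix everything sampled in Section~\ref{sec:hard}, leaving only the coins random. Then $\psi$ and $\psi'$ are the same function of $Y_I$ and $Y'$, respectively, and this function is bounded by $A\|V_I\|_1$ in absolute value. Apply forgetting and average over the sampled variables. For $t\ge0$ and either sign,
\begin{equation}
 \Prb[\pm\psi>t]\le e^\rho\,\Prb[\pm\psi'>t]+\eta\,\Prb\bigl[A\|V_I\|_1>t\bigr],
 \label{eq:tails}
\end{equation}
and the same holds with $\psi,\psi'$ exchanged. The integral of the last term over $t\ge0$ is at most $\eta A\nu_lp_l\le\eta\sqrt w\,\zeta$.

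Suppose first that $\rho\le1$. Integrating both versions of~\eqref{eq:tails} gives
\[
 e^{-\rho}\mu-\eta\sqrt w\,\zeta\le\E(\pm\psi)_+\le e^\rho\mu+\eta\sqrt w\,\zeta .
\]
Since $\E\psi=\E(\psi)_+-\E(-\psi)_+$ and $e^\rho-e^{-\rho}\le3\rho$, it follows that $|\E\psi|\le3\lambda\zeta$.

Suppose next that $\rho>1$. Bound the left side of~\eqref{eq:tails} by $1$ for $t\le\sqrt{2\rho}\,\zeta$. For $t=(\sqrt{2\rho}+z)\zeta$ with $z\ge0$, use $e^{\rho-t^2/(2\zeta^2)}\le e^{-z^2/2}$. Then
\[
 \E(\pm\psi)_+\le\bigl(\sqrt{2\rho}+\sqrt{\pi/2}+\eta\sqrt w\bigr)\zeta\le3\lambda\zeta,
\]
and again $|\E\psi|\le3\lambda\zeta$.

Summing over the $k/p_l$ blocks and dividing by $k$ gives $|b_{l+1}-b_l|\le3\lambda\zeta/p_l$, as claimed.
\end{proof}

\subsection{Data privacy bounds the last coefficient}
\label{sec:privacy}

Fix $i\in[n]$, let $X_{-i}$ denote the other rows, and let
\[
 \mathcal F=(X_{-i},Z,H,\xi),
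\]
where $H$ and $\xi$ include the vectors of all elements of $U$. Note that $\mathcal F$ determines the query list. Let $\pi(x)=\Prb[x_i=x\mid\mathcal F]$. The queries are correlated with the dataset, so we first check that they do not identify $x_i$.

\begin{lemma}[Posterior of a row]
\label{lem:posterior}
The distribution $\pi$ is independent of $\xi$, and $\E\|\pi\|_2^2\le2e^{4B}/u$.
\end{lemma}

\begin{proof}
Put
\[
 \Lambda(x)=\sum_{l=1}^L\frac{\langle Z_l,H_l(x)\rangle}{\omega_l},\qquad
 a^2=\sum_{l=1}^L\frac{\|Z_l\|_2^2}{\omega_l},
\]
where the $l$-th inner product and norm are in $\R^{p_l}$. Given $X_{-i}$ and $Z$, the row $x_i$ is uniform on $U\setminus X_{-i}$. The hypothesis $x_i=x$ shifts the mean of $H(x)$ from $0$ to $Z$, which multiplies the density of $H$ by $e^{\Lambda(x)-a^2/2}$. Also, $\xi$ is independent of $(X,Z,H)$. By Bayes' rule, $\pi(x)$ is proportional to $e^{\Lambda(x)}$ on $U\setminus X_{-i}$. This proves the first claim.

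By the definition of $\pi$, we have $\E\|\pi\|_2^2=\E\,\pi(x_i)$. Dropping the term of $x_i$ from the denominator and comparing the harmonic and arithmetic means,
\[
 \pi(x_i)\le\frac{e^{\Lambda(x_i)}}{\sum_{x\notin X}e^{\Lambda(x)}}
 \le\frac{e^{\Lambda(x_i)}}{(u-n)^2}\sum_{x\notin X}e^{-\Lambda(x)} .
\]
Given $X$ and $Z$, the variables $\Lambda(x)$ are independent, with $\Lambda(x_i)\sim\Nor(a^2,a^2)$ and $\Lambda(x)\sim\Nor(0,a^2)$ for $x\notin X$. Therefore
\[
 \E[\pi(x_i)\mid X,Z]\le\frac{e^{3a^2/2}\,e^{a^2/2}}{u-n}\le\frac{2e^{2a^2}}{u}.
\]
Finally, $a^2$ is distributed as $\sum_l(B\omega_l/p_l)\chi^2_{p_l}$, with independent chi-square variables. We have $4B\omega_l/p_l\le\omega_l\le1/2$, and $(1-t)^{-1}\le e^{2t}$ on $[0,1/2]$. Hence
\[
 \E e^{2a^2}=\prod_{l=1}^L\Bigl(1-\frac{4B\omega_l}{p_l}\Bigr)^{-p_l/2}
 \le\prod_{l=1}^Le^{4B\omega_l}\le e^{4B}.\qedhere
\]
\end{proof}

The next lemma is a weighted Gaussian analogue of the random sign matrix lemma of~\cite{CDK26}. It says that no single vector correlates with many candidates.

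\begin{lemma}
\label{lem:matrix}
For every fixed distribution $\pi$ on $U$,
\[
 \E_\xi\max_{y\in[-1,1]^k}\sum_x\pi(x)\,|\langle\xi(x),y\rangle|\le\sqrt k+\sqrt{2\ln2}\;k\,\|\pi\|_2 .
\]
\end{lemma}

\begin{proof}
Denote the sum by $F_y(\xi)$. It is convex in $y$, so the maximum is attained on $\{-1,1\}^k$. For such $y$ we have $\E F_y\le\sqrt k$. By Cauchy--Schwarz, $F_y$ is Lipschitz in $\xi$, for the Euclidean norm, with constant $K=\sqrt k\,\|\pi\|_2$. Gaussian concentration~\cite[Theorem~5.5]{BLM13} gives $\E e^{t(F_y-\E F_y)}\le e^{t^2K^2/2}$. Thus, for every $t>0$,
\[
 \E\max_yF_y\le\frac1t\ln\sum_{y\in\{-1,1\}^k}\E e^{tF_y}\le\sqrt k+\frac{k\ln2}{t}+\frac{tK^2}2 .
\]
Take $t=\sqrt{2k\ln2}/K$.
\end{proof}

\begin{lemma}[The error contains the sampling noise]
\label{lem:last}
$b_{L+1}/n\le-\frac18+2e^\eps A\Gamma$.
\end{lemma}

\begin{proof}
By definition, $b_{L+1}=\frac1k\sum_i\E\langle\xi(x_i),R\rangle$. We bound the term of each row $i$. Let $\theta_j=1$ if $x_i\in Q_j$, and $\theta_j=-1$ otherwise. Then $|X\cap Q_j|=|X_{-i}\cap Q_j|+\frac12+\frac12\theta_j$. Define
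\[
 \widetilde R_j=\phi\bigl(Y_j-|X_{-i}\cap Q_j|-\tfrac12\bigr).
\]
Since $\phi$ is nondecreasing and $1$-Lipschitz,
\begin{equation}
 R_j=\widetilde R_j-\tfrac12\kappa_j\theta_j\qquad\text{for some }\kappa_j\in[0,1].
 \label{eq:split}
\end{equation}
If $Y_j$ is within $\Delta$ of the true answer, then neither value is clipped, because $A\ge\Delta+\frac12$. In that case $\kappa_j=1$.

\paragraph{Using accuracy.}
The pair $(\xi_j(x_i),g_j(x_i))$ is centered Gaussian with covariance $1$, and
\[
 \Var g_j(x_i)=1+\sum_l\omega_l+\sum_l\frac{B\omega_l^2}{p_l}\le\frac94 .
\]
As $\theta_j$ is the sign of $g_j(x_i)$,
\[
 \E[\theta_j\xi_j(x_i)]=\frac{\E|g_j(x_i)|}{\Var g_j(x_i)}\ge\frac23\,\E|\xi_j(x_i)| .
\]
For every value of the sampled variables, $\kappa_j\ne1$ has probability at most $1/3$ over the coins. Hence $\E[(1-\kappa_j)|\xi_j(x_i)|]\le\frac13\E|\xi_j(x_i)|$. Since $\E|\xi_j(x_i)|>3/4$,
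\begin{equation}
 \E[\kappa_j\theta_j\xi_j(x_i)]\ge\tfrac13\,\E|\xi_j(x_i)|\ge\tfrac14 .
 \label{eq:self}
\end{equation}

\paragraph{Using privacy.}
Condition on $\mathcal F$. The query list is now fixed, and $\widetilde R=\widetilde R(Y)$ is a fixed function of the transcript, with values in $[-A,A]^k$. Let $Y^x$ be the transcript on the dataset $X_{-i}$ completed by $x$ in row $i$. Fix an arbitrary element $o\in U$. The function $y\mapsto|\langle\xi(x),\widetilde R(y)\rangle|$ takes values in $[0,A\|\xi(x)\|_1]$. Integrating the DP inequality over its level sets gives
\[
 \E_{\rm coins}|\langle\xi(x),\widetilde R(Y^x)\rangle|
 \le e^\eps\,\E_{\rm coins}|\langle\xi(x),\widetilde R(Y^o)\rangle|+\delta A\|\xi(x)\|_1 .
\]
Average over $x\sim\pi$. The transcript $Y^o$ is the same for all $x$, so
\[
 \E\bigl[\,|\langle\xi(x_i),\widetilde R\rangle|\bigm|\mathcal F\bigr]
 \le e^\eps A\max_{y\in[-1,1]^k}\sum_x\pi(x)|\langle\xi(x),y\rangle|
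 +\delta A\sum_x\pi(x)\|\xi(x)\|_1 .
\]
By Lemma~\ref{lem:posterior}, $\pi$ is independent of $\xi$, and $\E\|\pi\|_2\le\sqrt2\,e^{2B}/\sqrt u$. We may thus apply Lemma~\ref{lem:matrix} for each value of $\pi$ and then average, obtaining
\begin{equation}
 \frac1k\,\E\langle\xi(x_i),\widetilde R\rangle
 \le e^\eps A\Bigl(\frac1{\sqrt k}+\frac{2e^{2B}}{\sqrt u}\Bigr)+\delta A\le2e^\eps A\Gamma .
 \label{eq:others}
\end{equation}
Equations~\eqref{eq:split}, \eqref{eq:self}, and~\eqref{eq:others} give $\frac1k\E\langle\xi(x_i),R\rangle\le2e^\eps A\Gamma-\frac18$. Summing over $i$ proves the lemma.
\end{proof}

\subsection{Summing over the scales}
\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Lemma~\ref{lem:last} gives
\begin{equation}
 \frac18\le2e^\eps A\Gamma+\frac{|b_{L+1}|}{n}.
 \label{eq:final}
\end{equation}
By~\eqref{eq:trivial}, $|b_{L+1}|\le A\sqrt n$. As $A=2\Delta$, this proves part~(a).

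For part~(b), equation~\eqref{eq:sigma} gives $1/\sigma_1\le2\sqrt{p/B}$, and $1/\sigma_l\le2L\sqrt{p_l/B}$ for all $l\le L$. Consequently,
\[
 \frac{\nu_l}{\sqrt{p_l}}\le\frac{2\sqrt3\,L}{\sqrt B}\le\frac{4L}{\sqrt B}\quad(l<L),\qquad
 \frac{\nu_L}{\sqrt{p_L}}\le\frac{2L}{\sqrt B}+\sqrt{\frac nw}.
\]
Bounding $b_1$ by~\eqref{eq:trivial} and each difference by Lemma~\ref{lem:step},
\[
 |b_{L+1}|\le|b_1|+\sum_{l=1}^L|b_{l+1}-b_l|
 \le A\left(\frac{2\sqrt p+12\lambda L^2}{\sqrt B}+3\lambda\sqrt{\frac nw}\right).
\]
Substituting into~\eqref{eq:final} and dividing by $A=2\Delta$ yields
\[
 \frac1{16\Delta}\le2e^\eps\Gamma+\frac{2\sqrt p+12\lambda L^2}{n\sqrt B}+\frac{3\lambda}{\sqrt{nw}},
\]
which is part~(b).
\end{proof}

\end{document}
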